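# How Large Must the First-Stage $F$ Be? Limits on the Length of Valid IV Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, McCrary, Moreira and Porter find that the usual 95 percent IV interval requires a first-stage $F$ above 104.7. We ask how far this can be improved in the Gaussian single-instrument model with known covariance. An interval of the same length, shifted away from OLS, needs only $F>30$. No valid confidence set of any form can be that short for all $F>17$. At the threshold 10, shifting reduces the required half-length from 3.43 to 2.4 standard errors. As $F$ falls to $1.96^2$, the $tF$ adjustment can be divided asymptotically by $\sqrt2$, and by no larger constant among intervals containing the IV estimate.

## 1 Introduction

Take the linear model with one endogenous regressor $X$ and one instrument $Z$,
$$Y=X\beta+u,\qquad X=Z\pi+v .$$
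The customary 95 percent interval is $\hat\beta\pm1.96\,\mathrm{se}$, and it undercovers when the instrument is weak. Lee, McCrary, Moreira and Porter (2020, 2022), henceforth LMMP, give three repairs. The first reports the usual interval if the first-stage $F$ exceeds 104.7, and the real line otherwise. The second keeps the familiar threshold of 10 and uses the critical value 3.43. The third, the $tF$ procedure, lets the critical value vary with $F$.

All three intervals are centered at $\hat\beta$. Their cost could therefore come from weak identification, or from the choice of center. This paper separates the two by asking: 1) above what value of $F$ can a valid interval be guaranteed to have the usual length? and 2) how fast must a valid interval grow as the first stage becomes barely significant?

Most of 104.7 is due to the center. Moving the estimate away from the weak-instrument OLS limit by the fraction $1.6/F$ of their difference lowers the threshold to 42. A further small shift lowers it to 30. The remainder cannot be removed entirely: no procedure achieves 17, whatever its center or shape. So no choice of estimator can justify $\pm1.96$ conventional standard errors for all $F>10$.

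For the second question we obtain the sharp constant, among intervals that contain $\hat\beta$. It is that of $tF$ divided by $\sqrt2$.

All results are for the 95 percent level and the Gaussian model of Section 2, which also reviews earlier work. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Inference for IV: Model and Existing Procedures

The reduced-form and first-stage coefficients satisfy
$$(\hat\delta,\hat\pi)\sim N\big((\beta\pi,\pi),\Sigma\big),$$
where $\Sigma$ is any fixed, known, positive definite matrix. This is the limit under the asymptotics of Staiger and Stock (1997), including with heteroskedastic or clustered errors. Define
$$\hat\beta=\frac{\hat\delta}{\hat\pi},\qquad \mathrm{se}^2=\frac{\Sigma_{11}-2\hat\beta\Sigma_{12}+\hat\beta^2\Sigma_{22}}{\hat\pi^2},\qquad f=\frac{\hat\pi}{\sqrt{\Sigma_{22}}},\qquad \beta_*=\frac{\Sigma_{12}}{\Sigma_{22}},$$
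with $F=f^2$ and $f_0=E[f]$. Under homoskedasticity, $\beta_*$ is the weak-instrument limit of OLS. Write $z=\Phi^{-1}(0.975)\approx1.959964$ and $q=z^2$, and let $\varphi$ be the standard normal density.

A confidence set is *valid* if it has a measurable graph and covers $\beta$ with probability at least 0.95 for all $\beta$ and all $\pi\ne0$. As in LMMP, coverage is not conditional on $F$. A threshold $\bar F$ is *attainable* if some valid set has Lebesgue measure at most $2z\cdot\mathrm{se}$ whenever $F>\bar F$.

Gleser and Hwang (1987) and Dufour (1997) show that valid sets must sometimes be unbounded. Their argument concerns thresholds below $q$ and does not quantify length above it. The interval of Anderson and Rubin (1949), henceforth AR, is always longer than the usual one (Angrist and Kolesár 2024), so it attains no threshold.

The closest work is the $VtF$ procedure of Lee, McCrary, Moreira, Porter and Yap (2023). It also uses $\Sigma_{12}$, and its asymmetric intervals are typically shorter than those of AR and $tF$. But it compares $t^2$ with a critical value, so at perfect endogeneity it faces the same calculation that produces 104.7 and 3.43. Our length guarantees hold at every degree of endogeneity. We do not claim that our intervals are shorter than $VtF$ in every sample.

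Several tools are borrowed. The conditioning argument is from Moreira (2003), and also underlies $VtF$. The direction of the shift reflects the asymmetry of the $t$-test stressed by Keane and Neal (2023). The acceptance regions behind Result 1a resemble those of Benjamini, Hochberg and Stark (1998). Bounding length by integrating coverage constraints follows Pratt (1961) and Müller and Norets (2016).

## 3 Short Valid Intervals: Results and Implications

### 3.1 Shifting the usual interval

Define
$$\tilde\beta=\hat\beta+\frac{1.6}{F}\,(\hat\beta-\beta_*),\qquad \tilde I=[\,\tilde\beta-z\cdot\mathrm{se},\ \tilde\beta+z\cdot\mathrm{se}\,].$$

**Result 1a.** *There is an explicit set $C^*$, with coverage exactly 0.95, that contains $\hat\beta$, is bounded whenever $F>q$, and lies inside $\tilde I$ whenever $F>42$.*

One may therefore report $\tilde I$ when $F>42$, and the convex hull of $C^*$ otherwise. For example, let $\hat\beta=3.2$, $\mathrm{se}=1.5$, $\beta_*=1$ and $F=49$. The $tF$ critical value is 2.16, which gives $[-0.04,6.44]$, whereas $\tilde I=[0.33,6.21]$.

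To *slide* an interval means to translate it away from $\beta_*$ by the least amount, possibly zero, that makes it contain the AR interval with critical value 1.645. The proofs show that this is possible in the following two cases.

**Result 1b.** *It is valid to report the slid version of $\tilde I$ when $F>30$, and the real line otherwise. Hence 30 is attainable.*

**Result 1c.** *It is valid to report the slid version of $\hat\beta\pm2.4\,\mathrm{se}$ when $F>10$, and the real line otherwise.*

These replace LMMP's 104.7 and 3.43 under the same convention for small $F$. They need one additional number, $\beta_*$.

### 3.2 A lower bound for all confidence sets

**Result 2.** *No threshold $\bar F\le17$ is attainable.*

The set may be disconnected, may exclude $\hat\beta$, and may be the whole line for $F\le\bar F$. The bound rules out both 10 and 16.38, the value that Stock and Yogo (2005) obtain by tolerating a size of 10 percent. Like 104.7, it is driven by highly endogenous designs.

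### 3.3 A barely significant first stage

The $tF$ interval is $\hat\beta\pm\sqrt{c(F)}\,\mathrm{se}$, where $(F-q)\,c(F)\to q^3$ as $F\downarrow q$ (LMMP 2022).

**Result 3a.** *Suppose a valid interval contains $\hat\beta$ and has length at most $2k(F)\,\mathrm{se}$ whenever $F>q$, where $k$ is bounded on $[q+\epsilon,\infty)$ for each $\epsilon>0$. Then*
$$\limsup_{F\downarrow q}\ (F-q)\,k(F)^2\ \ge\ q^3/2 .$$
*The convex hull of $C^*$ satisfies these conditions with $(F-q)\,k(F)^2\to q^3/2$.*

LMMP (2022) also show that, conditional on $F>q$, the $tF$ interval has finite expected length while AR does not. This cannot be strengthened to finite variance.

**Result 3b.** *Suppose a valid interval contains $\hat\beta$ and is unchanged when $Z$ is replaced by $-Z$. Then its length $L$ has $E[L^2\mid F>q]=\infty$ at every parameter value. For the convex hull of $C^*$, $E[L^p\mid F>q]<\infty$ for all $0<p<2$.*

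## 4 Derivations of Results

The numerical inequalities below require only a calculator and a normal table.

### 4.1 Reduction to one dimension

An affine change of $\beta$ makes $\beta_*=0$ and turns the data into $(g,f)\sim N((\beta f_0,f_0),I_2)$. Then $\hat\beta=g/f$ and $\mathrm{se}=\sqrt{g^2+f^2}/F$. For a candidate value $\beta$, put
$$t=\frac{\beta-\hat\beta}{\mathrm{se}},\qquad w=\frac{\hat\beta}{F\,\mathrm{se}},\qquad S=\frac{\beta f-g}{\sqrt{1+\beta^2}},\qquad \rho=\frac{\beta}{\sqrt{1+\beta^2}},$$
$$Q=f-\rho S=\frac{f+\beta g}{1+\beta^2},\qquad \mu=\frac Q\rho,\qquad x=\frac f\rho=\mu+S .$$
Note that $|w|\le1/|f|$. With $\gamma=1.6$, we have $\beta\in\tilde I$ if and only if $|t-\gamma w|\le z$.

At the true $\beta$, the signed AR statistic $S$ is standard normal and independent of $Q$. It therefore suffices to bound noncoverage given $Q$. Our procedures respect the maps $(g,f,\beta)\mapsto(-g,-f,\beta)$ and $(g,f,\beta)\mapsto(-g,f,-\beta)$. So in Sections 4.1 and 4.2 we may take $\rho\ge0$ and $Q>0$, with $\mu=x=\infty$ when $\rho=0$.

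Let $\tau=S(1+S/\mu)$, $\nu=\rho/f$ and $\varepsilon=(1-\rho^2)/F$. The identities $g^2+f^2=S^2+(1+\beta^2)Q^2$ and $g=\beta Q-S/\sqrt{1+\beta^2}$ give
$$t=\frac{\tau}{\sqrt{1+\varepsilon\tau^2}},\qquad w=\frac{\nu-\varepsilon\tau}{\sqrt{1+\varepsilon\tau^2}}. \tag{1}$$
Define
$$h_\mu(s)=s\Big(1+\frac s\mu\Big)-\frac{\gamma}{\mu+s}.$$
This is increasing for $s\ge-\mu/2$, and $h_\mu(S)=\tau-\gamma\nu$.

**Lemma 1.** *If $f\ge\sqrt{30}$ and $|h_\mu(S)|\le z$, then $\beta\in\tilde I$.*

*Proof.* By (1), $t-\gamma w\le z$ is equivalent to
$$(1+\gamma\varepsilon)\tau-\gamma\nu-z\sqrt{1+\varepsilon\tau^2}\le0 .$$
The left side increases in $\tau$ because $z\sqrt\varepsilon<1$, so it suffices to take $\tau=z+\gamma\nu$. After squaring, the requirement becomes $\tau(q-\gamma^2\varepsilon)\ge2z\gamma$. Since $|\nu|\le\rho/\sqrt{30}$ and $\varepsilon\le(1-\rho)/15$,
$$\tau(q-\gamma^2\varepsilon)\ge\Big(z-\frac{\gamma\rho}{\sqrt{30}}\Big)\Big(q-\frac{\gamma^2(1-\rho)}{15}\Big).$$
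The right side is concave in $\rho$ and exceeds 6.4 at $\rho=0$ and $\rho=1$, while $2z\gamma<6.3$. The same argument applied to $(-\tau,-\nu)$ gives $t-\gamma w\ge-z$. ∎

Let $b(\mu)$ be the positive root of $h_\mu(b)=z$. For $\mu\ge7.8$, let $a(\mu)\in(0,\mu/2)$ solve $h_\mu(-a)=-z$. Evaluating $h_\mu$ at the stated bounds shows that $b\le z$ always, that $b>1.73$ for $\mu\ge7.6$, and that $z\le a<2.41$. For $\mu\ge7.6$,
$$b'(\mu)=\frac1{\mu^2}\cdot\frac{b^2-\gamma(1+b/\mu)^{-2}}{1+2b/\mu+\gamma(\mu+b)^{-2}}>0 . \tag{2}$$

If $\mu\le7.8$, $S\le0$ and $x\ge\sqrt{30}$, then $0<-h_\mu(S)\le x(1-x/7.8)+\gamma/x<1.93$. Lemma 1 therefore yields:
$$\text{if } f\ge\sqrt{30}\text{ and }\beta\notin\tilde I,\text{ then either }S>b(\mu),\text{ or }\mu>7.8\text{ and }S<-a(\mu). \tag{3}$$

**Lemma 2.** *For $\mu\ge7.8$, $\ \Phi(-a(\mu))+\Phi(-b(\mu))\le0.05$.*

*Proof.* The case $\mu=\infty$ is immediate. Otherwise put $m=(a+b)/2$, $d=(a-b)/2<0.34$, $\sigma=d\mu$ and $n=\mu^{-2}<0.0165$. Also put
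$$P=(1+b/\mu)(1-a/\mu)=1-(2\sigma+ab)n>0.844,\qquad G=\gamma/P<1.9 .$$
The sum and difference of the equations for $a$ and $b$ are
$$z=m\,[1-(2\sigma-G)n],\qquad \sigma=m^2+d^2-G(1-\sigma n),$$
where $1.6\le G(1-\sigma n)\le1.9$. Since $m^2+d^2=(a^2+b^2)/2>3.4$, we have $\sigma>1.5$.

Suppose $m^2<q(1+d^2)$. Then $\sigma<2.81$ and $ab<4.17$, so
$$2G=3.2+2G(1-P)\le3.2+3.8(2\sigma+4.17)n .$$
Using $(1-y)^{-2}\ge1+2y+3y^2$ for $0\le y<1$, we get
$$\frac{m^2/q-1-d^2}{n}\ \ge\ 0.8-(\sigma-2)^2+n\big[3(2\sigma-1.9)^2-3.8(2\sigma+4.17)\big].$$
The right side is concave in $\sigma$ and affine in $n$. It exceeds 0.14 at the four corners of $[1.5,2.81]\times[0,0.0165]$, a contradiction. Hence $m\ge M(d):=z\sqrt{1+d^2}$.

It remains to show $\Phi(-M-d)+\Phi(-M+d)\le0.05$, a known property of intervals based on mean squared error (see Kaplan and Liu 2024). Equality holds at $d=0$. The derivative in $d$ has the sign of $\tanh(Md)-Md/(1+d^2)$. This is nonpositive because $\tanh y\le y/\sqrt{1+2y^2/3}$ for $y\ge0$, and $q\ge3$. ∎

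### 4.2 Shifted intervals: Results 1a–1c

LMMP's identity linking the $t$ and AR statistics can be written $S^2=t^2/(1+2wt+t^2/F)$. For $F>c^2$, it shows that $|S|\le c$ exactly when
$$-\kappa_c(-w,F)\le t\le\kappa_c(w,F),\qquad \kappa_c(w,F)=\Big(\sqrt{w^2+c^{-2}-F^{-1}}-w\Big)^{-1}.$$
The function $\kappa_c$ decreases in $F$. Rationalizing the denominator shows that it is convex and increasing in $w$. Write $\kappa=\kappa_{1.645}$.

For $w\ge0$, the interval of Result 1b is $K-2z\le t\le K$, where $K=\max\{z+\gamma w,\ \kappa(w,F)\}$. For $w<0$ it is the mirror image. We say that it has *moved* if it differs from $\tilde I$. We call $\beta$ *inner* if $tw\le0$, and *outer* otherwise.

**Proof of Result 1b.** *Step 1: what the interval contains.* Use the following constants, with $f_6=\sqrt{42}$.

| $j$ | $f_j$ | $w_j$ | $a_j$ | $b_j$ | $R_j$ |
|---|---|---|---|---|---|
| 1 | $\sqrt{30}$ | 0.136 | 2.190 | 1.736 | 0.04866 |
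| 2 | 5.75 | 0.142 | 2.240 | 1.743 | 0.04988 |
| 3 | 5.95 | 0.146 | 2.268 | 1.748 | 0.04986 |
| 4 | 6.08 | 0.148 | 2.284 | 1.751 | 0.04993 |
| 5 | 6.22 | 0.151 | 2.302 | 1.754 | 0.04992 |

Substitution shows that each row satisfies:

- (i) $\kappa(w,f_j^2)\le z+\gamma w$ at $w=0$ and $w=w_j$;
- (ii) $\kappa(w,f_j^2)+\kappa_{a_j}(-w,f_j^2)\le2z$ at $w=w_j$ and $w=1/f_j$;
- (iii) $h_{f_j+a_j}(b_j)\le z$, so that $b(f_j+a_j)\ge b_j$;
- (iv) $\Phi(-a_j)-\Phi(-a_j-f_{j+1}+\sqrt{30})+\Phi(-b_j)\le R_j$.

In addition, $\kappa(w,42)\le z+\gamma w$ at $w=0$ and $w=1/\sqrt{42}$, and $\kappa(-w,30)\le z-\gamma w$ at $w=0$ and $w=1/\sqrt{30}$. Convexity in $w$ and monotonicity in $F$ now give two facts for $F>30$.

- (A) The reported interval contains every $\beta$ with $|S|\le1.645$, and it has not moved if $F\ge42$.
- (B) If it has moved and $f_j\le|f|\le f_{j+1}$, then $|w|>w_j$. It then contains every inner $\beta$ with $|S|\le a_j$, and every outer $\beta\in\tilde I$.

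*Step 2: locating the misses.* Fix the true $\beta$ and $Q$, and call a value of $S$ a *miss* if $\beta$ is not covered. By (3), (A), (B) and $b\le z<a_j$, a miss with $S\ge0$ has $S>\max\{1.645,b(\mu)\}$. A miss with $f<0$ has $S<-\sqrt{30}$, which has probability below $10^{-7}$. If there are no other misses we are done, since $\Phi(-1.645)<0.04999$.

Otherwise let $S=-s<0$ be a miss with $f>\sqrt{30}$. It suffices to prove, for each such $s$, that
$$\Pr[S\le-s,\ F>30\mid Q]+\Phi(-b(\mu))\le0.05, \tag{4}$$
and then to let $s$ decrease to its infimum. If the interval has not moved at this miss, (4) follows from (3) and Lemma 2.

*Step 3: a miss where the interval has moved.* Let $f\in[f_j,f_{j+1}]$ and $x=\mu-s\ge f$ be the values at this miss. By (1), $t<0<w$, so (B) gives $s>a_j$.

Put $\eta=1-\sqrt{30}/f$. Lowering $S$ by a further $\eta x$ brings the first-stage statistic down to $\sqrt{30}$. So the left side of (4) is at most $R(x)+10^{-7}$, where
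$$R(x)=\Phi(-a_j)-\Phi(-a_j-\eta x)+\Phi(-b(x+a_j)).$$

Write $y=x+a_j$, which exceeds 7.66. Substitution gives $1.804<b(12)<1.81$. If $y\ge12$, which includes $\rho=0$, then
$$R(x)\le\Phi(-2.19)+\Phi(-1.804)<0.0499 .$$
For $7.66\le y\le12$, formula (2) with $1.73\le b\le1.81$ gives $\varphi(b)\,b'(y)\ge0.09/y^2$. Also $\max_{u\ge0}u\,\varphi(2.19+u)<0.0056$ and $y^2/x<15$. Holding $\eta$ fixed,
$$R'(x)\le\frac{0.0056}{x}-\frac{0.09}{y^2}<0 .$$
Thus $R(x)\le R(f)\le R_j$ by (iii) and (iv). This proves (4). ∎

**Proof of Result 1c.** For $w\ge0$ the interval is now $K-4.8\le t\le K$, with $K=\max\{2.4,\kappa(w,F)\}$. We have $\kappa(0.115,10)<2.4$. We also have $\kappa(w,10)+\kappa_{2.35}(-w,10)<4.8$ at $w=0.115$ and $w=1/\sqrt{10}$. As before, the interval contains every $\beta$ with $|S|\le1.645$. If it has moved, it contains every inner $\beta$ with $|S|\le2.35$ and every outer $\beta$ with $|t|\le2.4$. By (1), $|t|\le|S(1+S/\mu)|$.

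Every miss with $S<0$ therefore has $S<-2.35$. If one of them has $f>0$, then $\mu>\sqrt{10}+2.35>5.5$. Since $1.8(1+1.8/5.5)<2.4$, every positive miss then exceeds 1.8. Noncoverage is at most $\Phi(-2.35)+\Phi(-1.8)<0.046$.

Otherwise every miss has $S>\max\{1.645,\sqrt{10}-\mu\}$ or $S<-\sqrt{10}-\mu$. For $\mu\ge1.2$, noncoverage is at most $\Phi(-1.645)+\Phi(-4.36)<0.05$. For $\mu<1.2$, it is at most $\Phi(-1.96)+\Phi(-3.16)<0.03$. ∎

**Proof of Result 1a.** For $\mu>0$, define $b_0$, $B$ and $A$ by
$$\Phi(-b_0)+\Phi(-z-\mu)=0.05,\qquad B=\max\{b,b_0\},\qquad \Phi(-A)+\Phi(-B)=0.05,$$
and set $A=B=z$ at $\mu=0$ and $\mu=\infty$. For either sign of $\mu$, with $\operatorname{sgn}0=1$, let
$$C^*=\{\beta:\ -A(|\mu|)\le\operatorname{sgn}(\mu)\,S\le B(|\mu|)\}.$$
Coverage given $Q$ is exactly 0.95. The set contains $\hat\beta$, where $S=0$. By construction $B\le z$ and $A(\mu)\le z+\mu$.

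Let $\beta\in C^*$ and $F>42$. The case $Q=0$ would force $|f|\le z$, so again take $\rho\ge0$ and $Q>0$. Then $x\ge-z$, so $f>\sqrt{42}$.

Suppose $\beta\notin\tilde I$. Lemma 2 gives $A\le a$ for $\mu\ge7.8$, so (3) leaves only $b(\mu)<S\le b_0(\mu)$. But then $z+\mu\ge x>\sqrt{42}$, so $b_0(\mu)<1.645$, and (A) gives $\beta\in\tilde I$. This is a contradiction. Boundedness for $F>q$ is inequality (9) below. ∎

### 4.3 The lower bound: Result 2

Suppose 17 is attained by a set $C(g,f)$. In this subsection $\mu$ denotes a positive value of $f_0$. Put $\bar f=\sqrt{17}$, $\zeta=\Phi^{-1}(0.95)\approx1.644854$ and $\mu_0=\bar f-\zeta$. We will average the coverage constraints over $\mu$ and show that the available length cannot meet them.

*Step 1: a limit problem.* Let $p_N(f,\mu)=\Pr[N/\mu\in C(N+U,f)]$, with $U$ standard normal. Validity at $(\beta,f_0)=(N/\mu,\mu)$ gives
$$\int_{\bar f}^\infty(1-p_N)\,\varphi(f-\mu)\,df\le0.05 .$$
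For $f>\bar f$, the length restriction gives
$$\int_0^\infty p_N\,\mu^{-2}d\mu\le\frac{2z\sqrt{N^2+1+f^2}}{Nf^2}.$$
Take a weak-$*$ subsequential limit $p$ in $L^\infty$ as $N\to\infty$. Both inequalities pass to the limit, by testing on compact sets and using monotone convergence. So $0\le p\le1$ and, almost everywhere,
$$\int_0^\infty p\,\mu^{-2}d\mu\le\frac{2z}{f^2}\qquad(f>\bar f), \tag{5}$$
$$\int_{\bar f}^\infty\big[\mathbf 1\{\mu>f-\zeta\}-p\big]\varphi(f-\mu)\,df\le0\qquad(\mu>\mu_0). \tag{6}$$

*Step 2: the best use of length for large $f$.*

**Lemma 3.** *Let $f\ge6$. Subject to (5) and $0\le p\le1$, the integral $\int_0^\infty p\,\varphi(f-\mu)\,d\mu$ is maximized by the indicator of an upper level set $[f-b,f+a]$ of $\mu^2\varphi(f-\mu)$. This set has $f-b>4.3$ and*
$$\Phi(-a)+\Phi(-b)-0.05\ \ge\ D(f):=z\varphi(z)\Big(\frac{3.68}{f^2}-\frac{8.5}{f^4}\Big)>0 .$$

*Proof.* The first claim follows from the Neyman–Pearson lemma and the log-concavity of $\mu^2\varphi(f-\mu)$. Put $m=(a+b)/2$, $d=(a-b)/2$, $y=1/f$ and $\sigma=d/y$. Equality in (5), and equality of the levels at the two endpoints, give
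$$m=z\big[(1+dy)^2-m^2y^2\big],\qquad md=\log\frac{f+a}{f-b}.$$
So $d>0$, and $m+zm^2/36\ge z$ gives $m>1.78$.

The logarithmic mean of the endpoints is $2/d$. It lies between their geometric and arithmetic means, so $f\sqrt{m/z}\le2/d\le f+d$. Hence $\sigma<2.1$, $d<0.35$ and $\sigma+d^2\ge2$. It follows that $W:=2\sigma+d^2-q$ lies in $(0,0.49)$.

Write $m=z(1+\xi)$. Since $(1+\xi)^2\ge1+2\xi$, the first equation gives $\xi\le y^2W/(1+2qy^2)$. In particular $m<1.99$, and $f-b\ge f+1.87/f-1.99>4.3$.

For $0\le s\le0.35$ we have $e^{s^2/2}\le1+0.52s^2\le\sinh(ms)/(ms)$. Therefore
$$\Phi(-a)+\Phi(-b)=2\Phi(-m)+2\varphi(m)\int_0^de^{-s^2/2}\sinh(ms)\,ds\ \ge\ 2\Phi(-m)+m\varphi(m)d^2 .$$
Both $\Phi(-m)$ and $m\varphi(m)$ are convex for $m>\sqrt3$, so we may replace them by their tangents at $z$. Using $(q-1)\sigma^2\le4q$,
$$\frac{\Phi(-a)+\Phi(-b)-0.05}{z\varphi(z)}\ \ge\ d^2-\big[2+(q-1)d^2\big]\xi\ \ge\ y^2(\sigma^2-2W).$$
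Finally,
$$\sigma^2-2W=(1-2y^2)\sigma^2-4\sigma+2q\ \ge\ 2q-\frac4{1-2y^2}\ \ge\ 3.68-8.5y^2 .\qquad∎$$

*Step 3: averaging the coverage constraints.* Let
$$E_\lambda(f)=1-\int_{\mu_0}^\infty p(f,\mu)\,\varphi(f-\lambda-\mu)\,d\mu .$$
For $0<\lambda\le1$, integrate (6) against $e^{-\lambda\mu}$ and complete the square. This gives
$$\int_{\bar f}^\infty e^{-\lambda(f-\bar f)}\big[E_\lambda(f)-0.05\big]\,df\le\frac{\Phi(\zeta)-\Phi(\zeta-\lambda)}{\lambda}.$$
The integrand is bounded. For $f\ge7$ it is nonnegative, by Lemma 3 at $f-\lambda$, because $2z/f^2\le2z/(f-\lambda)^2$. Letting $\lambda\downarrow0$, Fatou's lemma gives $\int_{\bar f}^\infty[E_0-0.05]\,df\le\varphi(\zeta)$.

Now set $\Lambda=1.9$, $H=\Lambda/\varphi(\zeta)$ and $\omega(\mu)=\max\{1,H/\mu^2\}$. Here $4.292<\sqrt H<4.293$. Add to the last inequality the integral of (6) against $\omega-1$, which is nonnegative and vanishes above $\sqrt H$. We obtain
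$$\int_{\bar f}^\infty\Gamma(f)\,df\le\varphi(\zeta)<0.1032, \tag{7}$$
where
$$\Gamma(f)=\int_{\mu_0}^\infty\omega(\mu)\big[\mathbf 1\{\mu>f-\zeta\}-p\big]\varphi(f-\mu)\,d\mu .$$

*Step 4: the range $f\ge6$.* Both $f-\zeta$ and $f-b$ exceed $\sqrt H$, and $\omega(\mu)\mu^2\varphi(f-\mu)$ is increasing for $\mu\le\sqrt H$. So the interval of Lemma 3 is also an upper level set of this function, and it maximizes $\int\omega\,p\,\varphi(f-\mu)\,d\mu$ under (5). Hence $\Gamma\ge D$, and
$$\int_6^\infty\Gamma\,df\ \ge\ z\varphi(z)\Big(\frac{3.68}6-\frac{8.5}{648}\Big)>0.0687 .$$

*Step 5: the range $\bar f<f<6$.* Let $\psi(\mu)=\omega(\mu)\varphi(f-\mu)-\Lambda/\mu^2$ for $\mu>\mu_0$, and let $J=[f-\zeta,f+2.17]$. By (5),
$$\int_{\mu_0}^\infty\omega\,p\,\varphi(f-\mu)\,d\mu\le\int\psi_++\frac{2z\Lambda}{f^2}.$$
It follows that
$$\Gamma(f)\ge\Phi(-2.17)+\Lambda\Big[\frac1{f-\zeta}-\frac1{f+2.17}-\frac{2z}{f^2}\Big]-\int_J\psi_--\int_{J^c}\psi_+ . \tag{8}$$
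Over $(\bar f,6)$, the first two terms integrate to
$$(6-\bar f)\Phi(-2.17)+1.9\Big[\log\frac{6-\zeta}{\bar f-\zeta}-\log\frac{8.17}{\bar f+2.17}-2z\Big(\frac1{\bar f}-\frac16\Big)\Big]>0.0383 .$$
To bound the last two terms, note that $\mu^2\psi=\max\{H,\mu^2\}\varphi(f-\mu)-H\varphi(\zeta)$. There are three regions.

- For $|\mu-f|\le\zeta$, we have $\psi\ge0$, and nothing is lost.
- For $\mu<f-\zeta$, we have $\psi\le0$ unless $\mu>\sqrt H$. That requires $f>5.93$ and confines $\mu$ to a range of width below 0.064, on which $\psi<0.003$.
- For $\mu=f+s$ with $s>\zeta$, the decreasing function $(f+s)^2\varphi(s)$ crosses $\Lambda$ at some $s_*\in(2.03,2.32)$. Loss occurs only between $s_*$ and 2.17. There $\psi$ is monotone, so $|\psi|\le|\varphi(2.17)-\Lambda/(f+2.17)^2|<0.0102$.

The total loss, integrated over $f$, is at most
$$(0.07)(0.064)(0.003)+(6-\bar f)(0.15)(0.0102)<0.0029 .$$
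Therefore $\int_{\bar f}^\infty\Gamma\,df>0.0687+0.0383-0.0029=0.1041$, contradicting (7). Any set attaining a smaller threshold also attains 17, so Result 2 follows. ∎

### 4.4 Behavior near $F=q$: Results 3a and 3b

**The upper bounds.** By symmetry take $f>z$ and $g\ge0$. Let $\beta\in C^*$ be nonzero. We have $\operatorname{sgn}(\mu)\,x\ge-z$ and $|x|\ge f>z$. So $x$ and $\mu$ have the same sign, $Q>0$, and $f\le|\mu|+B(|\mu|)$. Thus
$$|\mu|\ge\mu_F:=\inf\{\mu\ge0:\ \mu+B(\mu)\ge f\}\ge f-z>0 .$$

If $\beta>\hat\beta$, then (1) gives $t\le z+q/\mu_F$. If $\beta<0$, then $0<Q\le f/(1+\beta^2)$, so $\mu_F\le|\mu|\le f/\beta^2$. Also $\hat\beta/\mathrm{se}\le f$ and $\mathrm{se}\ge1/f$. The length $L$ of the hull of $C^*$ therefore satisfies
$$\frac{L}{\mathrm{se}}\le\frac q{\mu_F}+z+f+\frac{f^{3/2}}{\sqrt{\mu_F}}. \tag{9}$$

As $\mu\downarrow0$ we have $b(\mu)\to0$, so $B=b_0$ near zero. Implicit differentiation gives $\mu+b_0(\mu)=z+z\mu^2+O(\mu^3)$. Hence $\mu_F^2\sim(F-q)/(2q)$ as $F\downarrow q$.

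Let $2k(F)$ be the right side of (9) for $F\le42$, and let $k=z$ above 42. Then $(F-q)k(F)^2\to q^3/2$. Moments of order below 2 are finite, because $F$ has a bounded density near $q$ and $\mathrm{se}\le(|g|+|f|)/q$ on $\{F>q\}$.

**The lower bound in Result 3a.** Every valid $C$ satisfies
$$\Pr[F>q,\ \beta\in C]\ \ge\ \Pr[F>q]-0.05=z\varphi(z)f_0^2+O(f_0^4). \tag{10}$$
Suppose $k(F)^2\le K/(F-q)$ near $q$. Put $u=(\sup C)_+/N$ and $l=(-\inf C)_+/N$. Because $\hat\beta\in C$, on $\{F>q\}$ we have
$$u+l\le\big(|\hat\beta|+2k(F)\,\mathrm{se}\big)/N .$$

Apply (10) at the two points $(\beta,f_0)=\pm(N\theta,1/\theta)$. At both, $g\sim N(N,1)$, and coverage requires $u\ge\theta$ and $l\ge\theta$ respectively. For $\theta\ge\theta_0\ge1$, the density of $f$ on $\{|f|>z\}$ is at most $\varphi(|f|-1/\theta_0)$.

Add the two inequalities and integrate against $2\theta\,d\theta$ over $[\theta_0,M]$. Use $\min\{u,M\}^2+\min\{l,M\}^2\le\min\{u+l,2M\}^2$, and let $N\to\infty$. Bounded convergence gives
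$$\int_{|f|>z}\varphi(|f|-1/\theta_0)\,\min\Big\{\frac1{|f|}+\frac{2k(F)}F,\ 2M\Big\}^2df\ \ge\ 4z\varphi(z)\log M+O(1).$$
Substituting $F=f^2$, the left side is at most
$$\frac{8K\,\varphi(z-1/\theta_0)}{zq^2}\log M+O(1).$$
Let $M\to\infty$ and then $\theta_0\to\infty$. This gives $K\ge q^3/2$. ∎

**The lower bound in Result 3b.** Let $P_0$ be the law $N(0,I_2)$ for $V=(g,f)$, and let $\mathcal E_\beta=\{F>q,\ \sup C\ge\beta\}$. For large $\beta$, take $f_0=1/(\beta\sqrt{\log\beta})$. The mean $m=(\beta f_0,f_0)$ then has $|m|\le2/\sqrt{\log\beta}$. By (10), $P_m(\mathcal E_\beta)\ge c/(\beta^2\log\beta)$ for some $c>0$.

Outside an event of $P_m$-probability at most $\beta^{-3}$, we have $m'V\le|m|^2+|m|\sqrt{6\log\beta}$. There $dP_m/dP_0$ is bounded uniformly in $\beta$. So $P_0(\mathcal E_\beta)\ge c'/(\beta^2\log\beta)$ for some $c'>0$ and all large $\beta$.

Integrating against $2\beta\,d\beta$ shows that $(\sup C)_+^2\,\mathbf 1\{F>q\}$ has infinite mean under $P_0$. On $\{F>q\}$ we have $\sup C\le L+|g|/z$, so the same is true of $L^2\,\mathbf 1\{F>q\}$.

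Finally, $L$ is an even function of $V$. For any mean vector $m$,
$$E_m\big[L^2\mathbf 1\{F>q\}\big]=e^{-|m|^2/2}\,E_0\big[L^2\mathbf 1\{F>q\}\cosh(m'V)\big]=\infty .\qquad∎$$

## 5 Conclusion and Extensions

In the Gaussian single-instrument model, the infimum of thresholds above which a valid 95 percent interval can always have the usual length lies between 17 and 30. The further distance to 104.7 is the cost of centering at $\hat\beta$. Near $F=1.96^2$, the $tF$ adjustment exceeds the best possible for intervals containing $\hat\beta$ by an asymptotic factor of exactly $\sqrt2$.

We have not found the exact threshold, and we do not claim that 30 or 2.4 is optimal. The constraints (5) and (6) form a linear program, so better weights than $\omega$ may raise the lower bound. Other confidence levels and over-identified models are not covered here.
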